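\documentclass[10pt,a4paper]{article}
\usepackage[hmargin=2cm,vmargin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,tabularx,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\RL}{\operatorname{RL}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\setlength{\emergencystretch}{2em}
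\title{What does it cost to learn a box? Sharp mistake bounds for boxes and for every switch budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daga and Ramu recently found the exact Littlestone dimension of intervals on $m$ points. They left open the case of boxes, of sequences with an odd number of switches and free ends, and of randomised learners. We show that for every $D\ge2$ the boxes in $\{1,\dots,m\}^D$ have Littlestone dimension exactly $\lfloor 2D\log_2\frac{m+1}{2}+\log_2\kappa_D\rfloor$ for all but $O(DM^{5/6})$ of the sizes $m\le M$. At the remaining large sizes the dimension is one less. The constants $\kappa_2\approx1.908$, $\kappa_3\approx1.965$, $\kappa_4\approx1.991$ and $\kappa_5\approx1.9997$ are explicit algebraic numbers, and $\kappa_D=2$ for $D\ge6$. Consequently, waiting for a positive example and then halving is optimal for almost all $m$ if and only if $D\ge6$. On the line, we extend the exact formula to every switch budget with free ends. We also give the exact randomised Littlestone dimension for every switch budget and every size, which covers unions of any number of intervals. These results prove both conjectures of Daga and Ramu.
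\end{abstract}

\noindent\textbf{Keywords:} Online learning; Littlestone dimension; Mistake bounds; Axis-parallel boxes; Randomised learners

\section{Introduction}

A rule in a monitoring or diagnostic system seldom looks at one measurement alone. It typically fires when temperature, pressure and load each lie in a prescribed range, so the inputs that trigger it form an axis-parallel box. Other rules watch a single measurement but accept several separate ranges. If such a rule is learned while the system runs, every wrong prediction has a cost. One would like to know how many errors are unavoidable when nothing is assumed about the order of the inputs.

For deterministic learners this number is the Littlestone dimension $\Ldim$ of the class of rules \cite{littlestone}. For randomised learners the expected number is the randomised Littlestone dimension $\RL$ \cite{filmus}. Daga and Ramu \cite{daga} computed $\Ldim$ for intervals and their unions on a finite line. For boxes in $\{1,\dots,m\}^D$ the published answer is $\Theta(D\log m)$ \cite{mt92,mt94,chen}, and they ask for the exact value. Counting the boxes gives an upper bound, and searching for the $2D$ faces one at a time gives a lower bound, but the two differ by an amount linear in $D$.

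We close this gap completely for almost all $m$. The answer is not a sum of one-dimensional answers. When $D\ge2$, one example can test two faces at once, and this lets the adversary recover nearly everything that separate binary searches lose to rounding. What remains is a problem about volumes, whose solution changes character between $D=5$ and $D=6$. We also complete the theory on the line, for both kinds of learner and without exceptional sizes.

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$, $\lg=\log_2$ and $\lambda(x)=\lfloor\lg x\rfloor$. Constants in $O(\cdot)$ are absolute. A \emph{switch} of a binary sequence is a pair of adjacent unequal entries. Sets are identified with their indicator functions.
\begin{itemize}[leftmargin=*]
\item $\Bx(m_1,\dots,m_D)$ consists of $\emptyset$ and all products of intervals in $[m_1]\times\dots\times[m_D]$. When all sides equal $m$ we write $\Bx_m^D$, and $\Int_m=\Bx_m^1$.
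\item $U_j(m)$ consists of the unions of at most $j$ intervals of $[m]$.
\item $C_{n,k}$ consists of the sequences $f(1),\dots,f(n)$ with at most $k$ switches.
\item $F_k(x)$ consists of the sequences $f(0),\dots,f(x)$ with $f(0)=0$, $f(x)=k\bmod2$ and at most $k$ switches. Its domain is the set of $x-1$ interior points, so $F_{2j}(m+1)=U_j(m)$.
\end{itemize}

\paragraph{Main results.} For $D\ge2$ define
\begin{equation}\label{eq:kappa}
\kappa_D=\max_{0\le s\le r\le2}\ \min\Bigl\{2s^D(2-s)^D,\ 4(2-r)^D(r^D-s^D)\Bigr\}.
\end{equation}
Section~\ref{sec:solve} evaluates this maximum. The first four values below are rounded.
\[
\begin{array}{|c|c|c|c|c|c|}
\hline
D&2&3&4&5&\ge6\\ \hline
\kappa_D&1.908&1.965&1.991&1.9997&2\\ \hline
\end{array}
\]

\begin{theorem}\label{thm:box}
There is an absolute constant $C$ such that for all $D\ge2$ and $m_1,\dots,m_D\ge m\ge2$,
\[
\bigl\lfloor\beta-CDm^{-1/6}\bigr\rfloor\le\Ldim\bigl(\Bx(m_1,\dots,m_D)\bigr)\le\lfloor\beta\rfloor,
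\qquad\text{where}\quad
\beta=\lg\kappa_D+2\sum_{j=1}^D\lg\frac{m_j+1}{2}.
\]
\end{theorem}

The error term lies inside the floor, so the two bounds coincide unless $\beta$ is at or just above an integer.

\begin{corollary}\label{cor:box}
Let $D\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For all but $O(DM^{5/6})$ of the sizes $m\le M$,
\[
\Ldim(\Bx_m^D)=\Bigl\lfloor2D\lg\frac{m+1}{2}+\lg\kappa_D\Bigr\rfloor.
\]
\item For $d\ge1$, the least $m$ with $\Ldim(\Bx_m^D)\ge d$ is $p_d+O(p_d^{5/6})$, where $p_d=2(2^d/\kappa_D)^{1/(2D)}$.
\item Let $m=2^t-1$. If $D\le5$, the dimension is $2D(t-1)$ for every $t\ge2$. If $D\ge6$, it is $2D(t-1)+1$ for all sufficiently large $t$.
\end{enumerate}
\end{corollary}

\paragraph{Every switch budget.} Following \cite{daga}, for $k\ge1$ put
\[
Q_k(d)=\begin{cases}d+1,&0\le d\le k,\\ 2d-k+1,&k\le d<\lceil3k/2\rceil+k,\\ 2Q_k(d-k),&d\ge\lceil3k/2\rceil+k,\end{cases}
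\qquad v_k(x)=\max\{d:Q_k(d)\le x\}.
\]

\begin{theorem}\label{thm:switch}
For all $n,k\ge1$, $\ \Ldim(C_{n,k})=1+v_k(n)$.
\end{theorem}

This was proved in \cite{daga} for even $k$ and for $k=1$, and conjectured there for odd $k\ge3$. For randomised learners, define $E_k(1)=0$ and, for $x\ge2$,
\begin{equation}\label{eq:E}
E_k(x)=2^{-x}\sum_{i\equiv k\ (\mathrm{mod}\ 2)}\binom xi\min(i,k)+\frac{E_k(\lfloor x/2\rfloor)+E_k(\lceil x/2\rceil)}2 .
\end{equation}

\begin{theorem}\label{thm:rand}
For all $k,x\ge1$, $\ \RL(F_k(x))=E_k(x)$. Hence, for all $j,n,k\ge1$ and $m\ge0$,
\[
\RL(U_j(m))=E_{2j}(m+1),\qquad \RL(C_{n,k})=\tfrac12+E_k(n).
\]
\end{theorem}

For $k=2$ the first term of \eqref{eq:E} is $1-2^{1-x}$, and we obtain the value of $\RL(\Int_m)$ conjectured in \cite{daga}. The case $j\ge2$ was posed there without a conjectured value.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} states the results we use. Section~\ref{sec:ends} proves Theorem~\ref{thm:switch}. Theorem~\ref{thm:box} takes three steps: we replace numbers of boxes by volumes (Section~\ref{sec:volume}), solve the volume problem (Section~\ref{sec:solve}), and convert volume back into mistakes (Section~\ref{sec:chains}). Section~\ref{sec:learners} draws conclusions for deterministic learners, and Section~\ref{sec:random} proves Theorem~\ref{thm:rand}. Sections~\ref{sec:checks} and~\ref{sec:conclusion} contain checks and open problems.

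\section{Related work}\label{sec:related}

Table~\ref{tab:related} compares our results with the closest earlier ones.

\begin{table}[!htbp]
\centering
\caption{Earlier results and the questions they leave.}\label{tab:related}
\footnotesize
\begin{tabularx}{\textwidth}{|Y|Y|Y|Y|}
\hline
\textbf{Work}&\textbf{Setting}&\textbf{Key finding}&\textbf{Gap addressed here}\\ \hline
Maass and Tur\'an \cite{mt92,mt94}; Chen and Maass \cite{chen}&Boxes on a grid&$\Theta(D\log m)$ mistakes; efficient learners&Exact value for $D\ge2$\\ \hline
Filmus et al.\ \cite{filmus}&Randomised learners&The optimum equals $\RL$&Value for geometric classes\\ \hline
Daga and Ramu \cite{daga}&The line, deterministic&Exact $\Ldim$ of $F_k(x)$ and $C_{n,2j}$&Boxes; odd $k$ with free ends\\ \hline
Daga and Ramu \cite{daga}&The line, randomised&Thresholds exactly; one interval within $0.64$&Exact value for $k\ge2$\\ \hline
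\textbf{This work}&\textbf{Boxes; all switch budgets}&\multicolumn{2}{l|}{\textbf{Theorems~\ref{thm:box}, \ref{thm:switch} and~\ref{thm:rand}}}\\ \hline
\end{tabularx}
\end{table}

\subsection{Online learning of boxes}

Maass and Tur\'an \cite{mt92,mt94} established logarithmic mistake bounds for boxes in fixed dimension. Chen and Maass \cite{chen} gave an efficient learner whose bound is polynomial in $D$ and $\log m$. They emphasised a credit assignment problem: a negative example does not reveal which face is responsible. Our adversary in Section~\ref{sec:chains} exploits the same ambiguity. Auer \cite{auer} treated noisy examples, and Maass and Warmuth \cite{mw} learned boxes efficiently with multiplicative updates. All of this work concerns orders of growth.

\subsection{Exact values on the line}

Our starting point is \cite{daga}, from which we take several ideas. Following the adversary along a run of negative answers, as in Section~\ref{sec:volume}, is the idea of their cutting game. Lemma~\ref{lem:ends} is their cyclic reduction with one added step. The gap types and the greedy cut of Section~\ref{sec:random} are theirs, and our potential was suggested by their count of the pieces that greedy play produces at each dyadic level. They proved $\RL(\Int_m)\ge E_2(m+1)$ and confirmed equality by computer for $m\le70$.

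\subsection{Research gaps and contributions}

Two tools were missing. On the line, a positive example leaves two independent searches whose dimensions add. For boxes this additivity fails, and we show that the counting bound takes its place (Proposition~\ref{prop:cells}). For randomised learners there was no matching upper bound beyond thresholds, and we give an integral formula for the value of every position of the game (Proposition~\ref{prop:W}).

\section{Preliminaries}\label{sec:prelim}

All classes are finite and nonempty. A point $x$ \emph{splits} $H$ if both classes $H_x^b=\{h\in H:h(x)=b\}$ are nonempty.

\begin{fact}[\cite{littlestone,filmus}]\label{fact:rec}
If $|H|=1$, then $\Ldim(H)=\RL(H)=0$. Otherwise, with maxima over the points that split $H$,
\[
\Ldim(H)=1+\max_x\min_b\Ldim(H_x^b),\qquad
\RL(H)=\max_x\tfrac12\bigl(1+\RL(H_x^0)+\RL(H_x^1)\bigr).
\]
Equivalently, $\Ldim(H)$ is the largest depth of a complete binary tree shattered by $H$, so it is monotone in $H$. The halving algorithm, which follows the majority of the consistent hypotheses, makes at most $\lambda(|H|)$ mistakes. In particular $|H|\ge2^{\Ldim(H)}$.
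\end{fact}

Call two classes \emph{equivalent} if they differ by renaming points, by adding or deleting points that do not split the class, and by exchanging the labels $0$ and $1$ at a fixed set of points. The recursions show that equivalent classes have the same $\Ldim$ and the same $\RL$.

\begin{fact}[{\cite[Theorem~4]{daga}}]\label{fact:daga}
For all $k,x\ge1$, $\ \Ldim(F_k(x))=v_k(x)$.
\end{fact}

Fact~\ref{fact:daga} is used only for Theorem~\ref{thm:switch}.

\section{From free ends to fixed ends}\label{sec:ends}

For even $k$, Daga and Ramu close the path into a cycle. For odd $k$ we do the same, but complement the labels on passing the join.

\begin{lemma}\label{lem:ends}
For all $n,k\ge1$, $p\in[n]$ and $b\in\{0,1\}$, the class $(C_{n,k})_p^b$ is equivalent to $F_k(n)$.
\end{lemma}
\begin{proof}
Complementing all labels, we may assume $b=0$. Let $\epsilon=k\bmod2$. Given $f:[n]\to\{0,1\}$ with $f(p)=0$, let $g(0),\dots,g(n)$ be the sequence
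\[
f(p),\ f(p+1),\ \dots,\ f(n),\ f(1)\oplus\epsilon,\ \dots,\ f(p)\oplus\epsilon .
\]
The map $f\mapsto g$ is a bijection onto the sequences with $g(0)=0$ and $g(n)=\epsilon$. On the free points it is a renaming followed by an exchange of labels at a fixed set.

If $f$ has $s$ switches, then $g$ has $s'=s+\one[f(n)\ne f(1)\oplus\epsilon]$ switches. The end labels of $g$ force $s'\equiv k\pmod 2$, so $s'\ne k+1$. Hence $s\le k$ if and only if $s'\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
By Lemma~\ref{lem:ends} and Fact~\ref{fact:daga}, every point splits $C_{n,k}$ into two classes of dimension $v_k(n)$. Apply Fact~\ref{fact:rec}.
\end{proof}

\section{From boxes to a volume game}\label{sec:volume}

Put $\ell_j=m_j+1$ and $\Omega=\prod_j(\ell_j/2)^2$, so that $\beta=\lg(\kappa_D\Omega)$. Rescale a grid point $x$ to $\hat x=(2x_j/\ell_j)_j\in[0,2]^D$.

\begin{definition}[Volumes]
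For $\xi\in[0,2]^D$, the real boxes containing $\xi$ form the set
\[
B(\xi)=\{(a,b)\in\mathbb R^{D}\times\mathbb R^D:\ 0\le a_j\le\xi_j\le b_j\le2\text{ for all }j\}.
\]
The \emph{volumes} of a sequence $\xi^1,\xi^2,\dots$ are $V_i=\vol\bigl(B(\xi^i)\setminus\bigcup_{i'<i}B(\xi^{i'})\bigr)$.
\end{definition}

\begin{lemma}\label{lem:count}
Let $x^1,x^2,\dots$ be grid points, and let $K_i$ be the class of boxes that contain $x^i$ and no earlier point. Then $|K_i|=\Omega V_i$, where $V_i$ are the volumes of $\hat x^1,\hat x^2,\dots$.
\end{lemma}
\begin{proof}
The number of boxes containing a nonempty set $X$ of grid points is
\[
\prod_j\Bigl(\min_{x\in X}x_j\Bigr)\Bigl(\ell_j-\max_{x\in X}x_j\Bigr)=\Omega\,\vol\bigcap_{x\in X}B(\hat x).
\]
The claim follows by inclusion and exclusion.
\end{proof}

\begin{lemma}[Two points]\label{lem:two}
The volumes of any two points of $[0,2]^D$ satisfy $\min(2V_1,4V_2)\le\kappa_D$.
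\end{lemma}
\begin{proof}
Write $\xi^1=(s_j)$ and $\xi^2=(r_j)$. After reflecting some axes, $s_j\le r_j$ for all $j$. Then
\[
V_1=\prod_js_j(2-s_j),\qquad V_2=\Bigl(\prod_jr_j-\prod_js_j\Bigr)\prod_j(2-r_j).
\]
Let $s\le r$ be the geometric means of the $s_j$ and of the $r_j$. Two applications of the AM--GM inequality give $\prod_j(2-s_j)\le(2-\frac1D\sum_js_j)^D\le(2-s)^D$, and likewise for $r$. So $V_1\le s^D(2-s)^D$ and $V_2\le(2-r)^D(r^D-s^D)$. Now use \eqref{eq:kappa}.
\end{proof}

\section{Solving the volume problem}\label{sec:solve}

The adversary wants $2^iV_i$ to be large for every $i$. Lemma~\ref{lem:two} limits what the first two points can achieve. We show that later points impose no further restriction.

\begin{table}[!htbp]
\centering
\caption{Intervals containing a zero of $G$ in Lemma~\ref{lem:kappa}. The last four columns are rounded.}\label{tab:roots}
\begin{tabular}{|c|c|c|c|c|c|c|}
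\hline
$D$&$r_-$&$r_+$&$s(r_-)$&$s(r_+)$&$G(r_-)$&$G(r_+)$\\ \hline
2&1.280&1.281&0.84664&0.84848&$-0.00078$&$0.00091$\\ \hline
3&1.250&1.252&0.92101&0.92444&$-0.00236$&$0.00050$\\ \hline
4&1.232&1.233&0.96513&0.96676&$-0.00109$&$0.00011$\\ \hline
5&1.219&1.220&0.99334&0.99490&$-0.00055$&$0.00047$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:kappa}
Let $2\le D\le5$. For $1<r<2$ put
\[
s(r)=\bigl(2r^{D-1}(r-1)\bigr)^{1/D},\qquad G(r)=(r-1)(2-s(r))^D-(2-r)^{D+1}.
\]
Then $G$ has a zero $r_D$ in the interval $(r_-,r_+)$ of Table~\ref{tab:roots}. At $r=r_D$ and $s=s_D:=s(r_D)$, both terms in \eqref{eq:kappa} equal $\kappa_D$, and
\[
\kappa_D=4r_D^{D-1}(2-r_D)^{D+1}\in(1,2).
\]
\end{lemma}
\begin{proof}
The zero exists by the sign change in the table. Since $s(r)$ increases, $0.84<s_D<1$.

Let $f(s)=s^D(2-s)^D$ and $g(s)=\max_{s\le r\le2}(2-r)^D(r^D-s^D)$. The derivative in $r$ of the maximised expression is $D(2-r)^{D-1}\bigl(s^D-2r^{D-1}(r-1)\bigr)$. For $s=s_D$ the maximum is therefore attained at $r_D$, and $g(s_D)=r_D^{D-1}(2-r_D)^{D+1}$. It follows that
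\[
f(s_D)-2g(s_D)=2r_D^{D-1}G(r_D)=0.
\]
Now $f$ increases on $[0,1]$ and $g$ is nonincreasing, so $\min(2f,4g)$ is largest at $s_D$. Finally, $\frac12<f(s_D)<1$.
\end{proof}

\begin{proposition}[Five points suffice]\label{prop:points}
For every $D\ge2$ there are $q\le5$ points $\xi^1,\dots,\xi^q\in(0,2)^D$ with
\[
V_i\ge2^{-i}\kappa_D\quad(i<q),\qquad V_q\ge2^{1-q}\kappa_D .
\]
For $D\ge6$ we have $\kappa_D=2$, and the points are those for $D=6$ with all further coordinates equal to $1$.
\end{proposition}
\begin{proof}
Write $\langle t\rangle=(t,\dots,t)$.

\emph{Case $D\ge6$, with $q=3$.} For $D=6$ take $\langle1\rangle$, $\langle1.2\rangle$ and $\langle0.8\rangle$. A box containing the last two points contains the first. Hence $V_1=1$ and
\[
V_2=V_3=0.96^6-0.8^6>0.52 .
\]
Appending a coordinate $1$ to every point changes no volume. Lemma~\ref{lem:two} now gives $\kappa_D\ge2$, and \eqref{eq:kappa} gives $\kappa_D\le2$.

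In the other cases let $s=s_D$, $r=r_D$, $\xi^1=\langle s\rangle$ and $\xi^2=\langle r\rangle$. By Lemma~\ref{lem:kappa}, $2V_1=4V_2=\kappa_D$.

\emph{Case $3\le D\le5$, with $q=5$.} Take $\xi^3=\langle0.7\rangle$. A box containing $\xi^3$ and $\xi^2$ contains $\xi^1$, and $s>0.9$, so
\[
V_3=0.7^D\bigl(1.3^D-(2-s)^D\bigr)\ge0.91^D-0.77^D>\tfrac14 .
\]
Take $\xi^4=(1+\frac r2,1,\dots,1)$ and $\xi^5=(1,1+\frac r2,1,\dots,1)$. The boxes of $B(\xi^4)$ with $a_1>r$ miss all earlier points, and so do the boxes of $B(\xi^5)$ with $a_2>r$. Thus $V_4,V_5\ge(1-\frac r2)^2\ge0.374^2>\frac18$.

\emph{Case $D=2$, with $q=4$.} Take $\xi^3=(0.55,1.45)$ and $\xi^4=(1.45,0.55)$. For $t\in\{s,r\}$, a box of $B(\xi^3)$ contains $\langle t\rangle$ exactly when $b_1\ge t$ and $a_2\le t$. Using Table~\ref{tab:roots},
\[
V_3=0.55^2\bigl(1.45^2-s(2-s)-(r-s)(2-r)\bigr)\ge0.3025\,(2.1025-0.978-0.313)>0.245 .
\]
A box containing $\xi^3$ and $\xi^4$ contains $\xi^1$, so $V_4=V_3$ by symmetry. It remains to note that $\kappa_2/8=s^2(2-s)^2/4\le0.978^2/4<0.24$.
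\end{proof}

\section{Halving products of chains}\label{sec:chains}

We now show that the classes $K_i$ have almost the largest dimension that their size permits.

\subsection{Threshold tests and slabs}

Regard a finite nonempty set $K\subset\Z^\nu$ as a class of functions on the \emph{tests}
\[
[z_i\ge c]\qquad\text{and}\qquad[z_i\ge c\ \text{ and }\ z_{i+1}\ge c']\qquad(c,c'\in\Z).
\]
Let $L(K)$ be its Littlestone dimension. It is monotone and invariant under translation. Tests of the second kind matter. For example, $[z_1\ge2\text{ and }z_2\ge2]$ splits $[3]\times[3]$ into two sets of dimension $2$, so $L([3]\times[3])=3>2\lambda(3)$.

\begin{lemma}\label{lem:embed}
Let $D\ge2$, and let $K$ be a class of boxes that all contain the grid point $x$. Identify the box $\prod_j[a_j,b_j]$ with
\[
z=(x_1-a_1,\dots,x_D-a_D,\ b_1-x_1,\dots,b_D-x_D)\in\Z^{2D}.
\]
Then $\Ldim(K)\ge L(K)$.
\end{lemma}
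\begin{proof}
All $z_i$ are nonnegative, so we may assume $c,c'\ge0$. The test $[z_i\ge c]$ asks whether the box contains the point reached from $x$ by $c$ steps towards the $i$-th face. Since $D\ge2$, the coordinates $z_i$ and $z_{i+1}$ belong to different axes. A test of the second kind therefore asks about the point reached by making both moves. If the point lies outside the grid, the test does not split $K$.
\end{proof}

\begin{lemma}[Slabs]\label{lem:slab}
Suppose $K$ contains $2^e$ nonempty sets, each with $L\ge d$, whose $i$-th coordinates lie in pairwise disjoint intervals. Then $L(K)\ge d+e$. In particular, $L(\prod_i[n_i])\ge\sum_i\lambda(n_i)$.
\end{lemma}
\begin{proof}
A binary search on $z_i$ of depth $e$ separates the sets. Continue below each leaf with a tree for the set found there. The second claim follows one coordinate at a time.
\end{proof}

\subsection{Two chains}

\begin{lemma}\label{lem:rect}
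Let $a,b,d$ be positive integers and $t=2^d/a$. If $t\ge2$ and $b\ge t+4t^{3/4}$, then $L([a]\times[b])\ge d$.
\end{lemma}
\begin{proof}
Let $A=2^{d_0}$ satisfy $A/2\le a<A$. A \emph{column} is a set $[a']\times\{z\}$ of height $a'<A$. A \emph{rectangle} is a union of consecutive columns of one height. A \emph{step} is a union of at most two rectangles placed side by side.

Put $\omega=2^{3/4}$ and $T_i=A(3\omega^i-1)$. Since $\omega^2\ge\omega+1$, we have $T_{i+1}\ge T_i+T_{i-1}+A$. We prove two statements together by induction on $i\ge0$.
\begin{itemize}[leftmargin=3em]
\item[$(R_i)$] A rectangle with at least $2^iA+T_i$ points has $L\ge d_0+i$.
\item[$(S_i)$] A step with at least $2^iA+T_{i+1}$ points has $L\ge d_0+i$.
\end{itemize}

\emph{Base.} An $a'\times b'$ rectangle with at least $2A$ points has $L\ge\lambda(a')+\lambda(b')>d_0-1$. This gives $(R_0)$. It also gives $(S_0)$, because $A+T_1\ge4A$.

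\emph{Rectangles.} Let $i\ge1$, and let $[a']\times[b']$ be as in $(R_i)$. Put $h=2^{\lambda(a')}$ and $w=2^{i-1}A/h$. Then $w$ is a power of two, and $b'>2^iA/(2h)=w$. Apply the test $[z_1>a'-h\text{ and }z_2>b'-w]$. Its positive part is a translate of $[h]\times[w]$, which has $L\ge d_0+i-1$. Its negative part is a step with at least $2^{i-1}A+T_i$ points, to which $(S_{i-1})$ applies.

\emph{Steps.} A step as in $(S_i)$ has at least $2^iA+T_i+T_{i-1}+A$ points. Its larger rectangle therefore has at least $2^{i-1}A+T_{i-1}$ points. From the outer end of that rectangle, remove the fewest columns that hold this many points. They form a rectangle covered by $(R_{i-1})$, and they hold fewer than $2^{i-1}A+T_{i-1}+A$ points. What is left is a step covered by $(S_{i-1})$. A threshold on $z_2$ separates the two parts.

\emph{Conclusion.} Take $i=d-d_0$. Then $2^i=at/A\ge t/2\ge1$, so $T_i\le3\cdot2^d\cdot2^{-i/4}\le4at^{3/4}$. Hence $ab\ge2^d+T_i$, and $(R_i)$ applies.
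\end{proof}

\subsection{Many chains}

\begin{lemma}\label{lem:product}
Let $n\ge14^5$ be real and $\eta=7n^{-1/5}$. If $\nu\ge2$, $n_1\ge1$ and $n_2,\dots,n_\nu\ge n$, then
\[
L([n_1]\times\dots\times[n_\nu])\ge\bigl\lfloor\lg\bigl((1-\eta)^{\nu-1}n_1\cdots n_\nu\bigr)\bigr\rfloor .
\]
\end{lemma}
\begin{proof}
We use induction on $\nu$; note that $\eta\le\frac12$. For $\nu=2$, let $d$ be the right-hand side and $t=2^d/n_1$. Then $n_2/4\le t\le(1-\eta)n_2$. So $t\ge2$ and $t+4t^{3/4}\le n_2$, and Lemma~\ref{lem:rect} applies.

For $\nu\ge3$, choose $d$ so that $t=2^d/n_1$ lies in $[n^{4/5},2n^{4/5})$. Put $b=\lceil t+4t^{3/4}\rceil\le t(1+5n^{-1/5})$ and $a=\lfloor n_2/b\rfloor$. Then
\[
ta\ge\frac{tn_2}{b}-t\ge(1-5n^{-1/5})n_2-2n^{4/5}\ge(1-\eta)n_2,
\]
and in particular $a\ge1$. Divide the first $ab$ values of $z_2$ into $b$ blocks of length $a$. Lemma~\ref{lem:rect} gives a shattered tree of depth $d$ for $[n_1]\times[b]$. Play it on $z_1$ and the block number of $z_2$, using thresholds at block boundaries. Each leaf is consistent with a translate of $\{1\}\times[a]\times[n_3]\times\dots\times[n_\nu]$. So the dimension is at least
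\[
d+L([a]\times[n_3]\times\dots\times[n_\nu]).
\]
Since $2^da=n_1ta\ge(1-\eta)n_1n_2$, the induction hypothesis finishes the proof.
\end{proof}

\begin{proposition}\label{prop:cells}
There are absolute constants $n_0$ and $C_0$ with the following property. Let $\nu\ge2$ and $n\ge n_0$. For each $i\le\nu$, let $\mathcal I_i$ be a family of at most five disjoint integer intervals, each with at least $n$ points. If $K$ is a nonempty union of cells $I_1\times\dots\times I_\nu$ with $I_i\in\mathcal I_i$, then
\[
L(K)\ge\bigl\lfloor\lg|K|-C_0\nu n^{-1/6}\bigr\rfloor .
\]
\end{proposition}
\begin{proof}
Let $n'=n^{5/6}/4$, and let $N$ be the power of two in $(n^{1/6}/2,n^{1/6}]$. Define $\theta$ and $\varepsilon_i$ by
\[
2^\theta=(1+1/n')(1+5/N),\qquad \varepsilon_i=-\nu\lg\bigl(1-7(n')^{-1/5}\bigr)+i\theta .
\]
For $n_0$ large we have $n'\ge14^5$, $\theta\le1$ and $\varepsilon_\nu=O(\nu n^{-1/6})$.

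Say that a nonempty union of cells has \emph{rank} $i$ if its first $i$ families are as in the statement and every later family is a single interval with at least $n'$ points. We show by induction that rank $i$ implies $L(K)\ge\lfloor\lg|K|-\varepsilon_i\rfloor$. Rank $0$ is Lemma~\ref{lem:product}, and rank $\nu$ is the proposition.

Let $K$ have rank $i\ge1$. Put $d=\lfloor\lg|K|-\varepsilon_i\rfloor$ and $T=2^{d+\varepsilon_{i-1}}/N$, so that
\[
|K|/4\le NT\le2^{-\theta}|K| .
\]
Writing the $i$-th coordinate first, $K$ is a disjoint union of at most five sets $I\times K_I$ with $I\in\mathcal I_i$ and $K_I\ne\emptyset$. For each of them $T/|K_I|\ge|I|/(4N)\ge n'$. Hence $w_I=\lceil T/|K_I|\rceil$ satisfies
\[
n'\le w_I\le(1+1/n')\,T/|K_I| .
\]
Cut $\lfloor|I|/w_I\rfloor$ disjoint intervals $J$ of length $w_I$ from $I$. Each slab $J\times K_I$ has rank $i-1$ and at least $T$ points, so it has $L\ge d-\lg N$. The total number of slabs is at least
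\[
\sum_I\frac{|I|}{w_I}-5\ge\frac{|K|}{(1+1/n')T}-5\ge N(1+5/N)-5=N .
\]
Lemma~\ref{lem:slab} gives $L(K)\ge d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:box}}

\emph{Upper bound.} Let $d$ be the dimension. Since $\kappa_D>1$ and $\Omega\ge(9/4)^2$, we have $\beta>2$, so we may assume $d\ge2$. In a shattered tree of depth $d$, let $x^1$ be the root and $x^2$ its child on the negative side. By Fact~\ref{fact:rec}, $|K_1|\ge2^{d-1}$ and $|K_2|\ge2^{d-2}$. Lemmas~\ref{lem:count} and~\ref{lem:two} give $2^d\le\kappa_D\Omega=2^\beta$.

\emph{Lower bound for bounded $m$.} Apply Lemmas~\ref{lem:embed} and~\ref{lem:slab} to the boxes containing the central point $(\lfloor\ell_j/2\rfloor)_j$. They have dimension at least
\begin{equation}\label{eq:centre}
\sum_j\bigl(\lambda(\lfloor\ell_j/2\rfloor)+\lambda(\lceil\ell_j/2\rceil)\bigr)\ge\lg\Omega-3D\ge\beta-4D .
\end{equation}
By enlarging $C$, we may therefore assume that $m$ exceeds any given absolute constant.

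\emph{Lower bound for large $m$.} Take the points $\xi^1,\dots,\xi^q$ of Proposition~\ref{prop:points}, with volumes $V_i$, and round them to $x^i_j=\lfloor\xi^i_j\ell_j/2\rfloor$. All the numbers $\xi^i_j$ lie in one finite subset of $(0,2)$ that does not depend on $D$. So the $x^i$ are grid points, and distinct members of $\{0,x^1_j,\dots,x^q_j,\ell_j\}$ differ by at least $cm$, for an absolute $c>0$.

Consider a box $\prod_j[a_j,b_j]$ containing $x^i$. Whether it lies in $K_i$ depends only on the comparisons $a_j\le x^{i'}_j$ and $b_j\ge x^{i'}_j$ for $i'<i$. These divide the range of each endpoint into at most five intervals, each with at least $cm$ points. In the coordinates of Lemma~\ref{lem:embed}, $K_i$ is thus a union of cells as in Proposition~\ref{prop:cells}.

Next we compare the volumes of the rounded points with $V_i$. Each axis $j>6$ contributes a factor of at least $1-m^{-2}$. The remaining factor is a Lipschitz function of at most $30$ coordinates, each moved by at most $2/m$, and its value before rounding is $V_i\ge1/16$. Lemma~\ref{lem:count} gives $\lg|K_i|\ge\lg(\Omega V_i)-O(D/m)$. By Lemma~\ref{lem:embed} and Proposition~\ref{prop:cells}, for a suitable absolute $C$,
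\begin{equation}\label{eq:Ki}
\Ldim(K_i)\ge\bigl\lfloor\lg(\Omega V_i)-CDm^{-1/6}\bigr\rfloor .
\end{equation}

Put $d=\lfloor\beta-CDm^{-1/6}\rfloor$. By Proposition~\ref{prop:points}, $\Ldim(K_i)\ge d-i$ for $i<q$, and $\Ldim(K_q)\ge d-q+1$. Let $H_i$ be the class of boxes that miss $x^1,\dots,x^i$. Then $H_{q-1}\supseteq K_q$, and for $i<q$ the point $x^i$ splits $H_{i-1}$ into $K_i$ and $H_i$. Downward induction from $i=q-1$ gives $\Ldim(H_i)\ge d-i$. The case $i=0$ is the theorem.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:box}]
For $d\ge1$ we have $p_d\ge2$ and $\beta=d+2D\lg((m+1)/p_d)$. By Theorem~\ref{thm:box}, for $m\ge2$ the inequality $\Ldim\ge d$ fails when $m+1<p_d$ and holds when $m+1\ge p_d+C'p_d^{5/6}$, where $C'$ is absolute. This proves (b).

If the formula in (a) fails at $m\ge2$, then $m+1$ lies between these two bounds for $d=\lfloor\beta\rfloor$. The numbers $p_d^{5/6}$ form a geometric progression of ratio $2^{5/(12D)}$, so their sum over $p_d\le M+1$ is $O(DM^{5/6})$. This proves (a).

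In (c), $\lg\Omega=2D(t-1)$ equals the sum in \eqref{eq:centre}. For $D\le5$ it also equals $\lfloor\beta\rfloor$, since $1<\kappa_D<2$. For $D\ge6$ we have $\beta=\lg\Omega+1$. Here $x^1$ is the central point, so $\Ldim(K_1)\ge\lg\Omega$. Since $V_2=V_3>0.52$, \eqref{eq:Ki} gives $\Ldim(K_2),\Ldim(K_3)\ge\lg\Omega-1$ for large $t$. The same downward induction then gives dimension $\lg\Omega+1$.
\end{proof}

\section{Implications for deterministic learners}\label{sec:learners}

\begin{remark}[Waiting is optimal from dimension six on]
Fix $D\ge2$. Say that a learner for $\Bx_m^D$ \emph{waits} if it predicts $0$ until it has seen a positive example. No point lies in more than $\Omega$ boxes, so waiting and then halving costs at most $1+\lfloor\lg\Omega\rfloor$ mistakes. For $D\ge6$ this equals $\lfloor\beta\rfloor$, which is optimal for almost all $m$.

Conversely, the adversary can open with a positive example at the centre. By Proposition~\ref{prop:cells}, every waiting learner can then be made to err $1+\lfloor\lg\Omega-O(Dm^{-1/6})\rfloor$ times. Outside a set of $m$ of density zero, the best waiting learner is therefore one mistake above the optimum exactly when the fractional part of $\lg\Omega=2D\lg\frac{m+1}2$ is below $1-\lg\kappa_D$. These $m$ have logarithmic density $1-\lg\kappa_D$. This is about $6.8\%$, $2.5\%$, $0.6\%$ and $0.02\%$ for $D=2,3,4,5$.
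\end{remark}

\begin{remark}[One early guess is enough]
The following learner makes at most $d=\lfloor\beta\rfloor$ mistakes. Before the first positive example it predicts $0$, except at the first point that lies in at least $2^d$ boxes, where it guesses $1$. After the first positive example it runs the halving algorithm. There are three cases.
\begin{itemize}[leftmargin=*]
\item If the guess is right, no mistake has been made and at most $\Omega<2^{d+1}$ boxes remain.
\item If a positive example comes before the guess, one mistake has been made and fewer than $2^d$ boxes remain.
\item If the guess at $x^1$ is wrong, then $2\Omega V_1\ge2^{d+1}>\kappa_D\Omega$. Lemma~\ref{lem:two} gives $4\Omega V_2<2^{d+1}$ for every $x^2$. So the first positive example is the second mistake and leaves fewer than $2^{d-1}$ boxes.
\end{itemize}
\end{remark}

\section{Randomised learners}\label{sec:random}

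\subsection{Gap states and a potential}

A \emph{state} of $F_k(x)$ is a consistent labelling of some of the points, including both ends. Two consecutive labelled points at distance $p$ bound a \emph{gap} of \emph{measure} $p$. As in \cite{daga}, the gap has type $A$ if the two labels differ and type $B$ otherwise. The number of $A$ gaps is $k-2\rho$ for an integer $\rho\ge0$. A query cuts a gap into parts of measures $u,v\ge1$ with $u+v=p$.
\begin{itemize}[leftmargin=*]
\item In an $A$ gap, a query always splits the version space. The parts have types $(A,B)$ or $(B,A)$, and $\rho$ is unchanged.
\item In a $B$ gap, a query splits the version space exactly when $\rho\ge1$. The parts have types $(B,B)$ with the same $\rho$, or $(A,A)$ with $\rho-1$.
\end{itemize}

Let $Z_N$ be the number of heads in the first $N$ tosses of a fair coin, and put
\[
Y^A_N=\lfloor Z_N/2\rfloor,\qquad Y^B_N=\lceil Z_N/2\rceil .
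\]
Suppose the $N$ interior points of a gap are labelled at random. The first $N$ adjacent pairs hold $Z_N$ switches, and the last pair corrects the parity. So the gap holds $2Y^A_N+1$ or $2Y^B_N$ switches, according to its type. Conditioning on the label of one interior point shows that, with independent summands,
\begin{equation}\label{eq:mix}
\begin{aligned}
Y^A_{N+N'+1}&\ \text{ is an equal mixture of }\ Y^A_N+Y^B_{N'}\ \text{ and }\ Y^B_N+Y^A_{N'},\\
Y^B_{N+N'+1}&\ \text{ is an equal mixture of }\ Y^B_N+Y^B_{N'}\ \text{ and }\ 1+Y^A_N+Y^A_{N'}.
\end{aligned}
\end{equation}

For $h=1,2,4,\dots$, \emph{level $h$} is the real interval $[h,2h)$. For $y$ in level $h$ put
\[
\varphi(y)=\lg h+\frac{y-h}h,\qquad N_p(y)=\Bigl\lceil\frac{\max(p-y,0)}h\Bigr\rceil .
\]
Thus $\varphi$ interpolates $\lg$ linearly between powers of two, and $d\varphi$ is the uniform probability measure on each level. The function $N_p$ is nonincreasing and vanishes exactly for $y\ge p$. Write $\{\cdot\}$ for the fractional part. If $p\ge h$ and $y=h(1+\tau)$ with $0\le\tau<1$, then
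\begin{equation}\label{eq:N}
N_p(y)=\lfloor p/h\rfloor-1+\one\bigl[\tau<\{p/h\}\bigr].
\end{equation}

\begin{proposition}\label{prop:W}
The version space of a state with gaps of measures $p_i$ and types $\sigma_i$ has randomised Littlestone dimension
\[
W=\frac12\sum_{i:\ \sigma_i=A}\varphi(p_i)+\int_1^\infty\Ex\min\Bigl(\rho,\ \sum_iY^{\sigma_i}_{N_{p_i}(y)}\Bigr)\,d\varphi(y),
\]
where different gaps use independent coins.
\end{proposition}
\begin{proof}
If no query splits the version space, then every $A$ gap has measure $1$, and either $\rho=0$ or every gap has measure $1$. In both cases $W=0$.

Otherwise consider a splitting query. Suppose it cuts a gap of type $\sigma$ as $p=u+v$, with $u\le v$, and leads to states with potentials $W_0$ and $W_1$. We show that $\frac12(1+W_0+W_1)\le W$, with equality for some query. The proposition then follows from Fact~\ref{fact:rec} by induction on the number of unlabelled points.

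\emph{Step 1: increments.} Let $T(y)$ be the sum of the variables $Y$ over all other gaps, and put
\[
\Psi(N,y)=\Ex\min\bigl(\rho,\,T(y)+Y^\sigma_N\bigr),\qquad\delta(N,y)=\Psi(N+1,y)-\Psi(N,y).
\]
We have $Y^\sigma_{N+1}=Y^\sigma_N+1$ exactly when toss $N+1$ is a head and $Z_N$ is odd (for $\sigma=A$) or even (for $\sigma=B$). For $N\ge1$ this event has probability $\frac14$, is independent of $Z_{N-1}$, and implies $Y^\sigma_N=Y^\sigma_{N-1}$. Therefore
\[
\delta(N,y)=\tfrac14\Pr\bigl[T(y)+Y^\sigma_{N-1}<\rho\bigr]\qquad(N\ge1).
\]
Since $Y_N^\sigma$ is nondecreasing in $N$ and $T(y)$ is nonincreasing in $y$, it follows that
\begin{equation}\label{eq:delta}
\delta(N+1,y)\le\delta(N,y')\le\tfrac14\qquad(N\ge1,\ y\le y').
\end{equation}
Also $\delta(0,y)=\frac\iota2\Pr[T(y)<\rho]$, where $\iota=\one[\sigma=B]$.

\emph{Step 2: the effect of the query.} Each new gap has type $A$ in exactly one of the two outcomes. Moreover $\min(\rho-1,S)=\min(\rho,S+1)-1$ for every $S$. So by \eqref{eq:mix}, the average of the integrands of $W_0$ and $W_1$ is $\Psi(N_u+N_v+1,y)-\iota/2$. Put
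\[
\Delta=\varphi(p)-1-\frac{\varphi(u)+\varphi(v)}2,\qquad e(y)=\Psi(N_u+N_v+1,y)-\Psi(N_p,y).
\]
Split the integrals at $y=p$, beyond which $N_u=N_v=N_p=0$. Using $\int_1^pd\varphi=\varphi(p)$, we get for both types
\begin{equation}\label{eq:drift}
\frac{1+W_0+W_1}2-W=-\frac\Delta2+\int_1^pe\,d\varphi-\frac\iota2\int_p^\infty\Pr[T(y)\ge\rho]\,d\varphi .
\end{equation}
It suffices to prove $\int_1^pe\,d\varphi\le\Delta/2$. Let $H$ be the power of two with $H/2\le u<H$. Then $H\le p$.

\emph{Step 3: levels below $H$.} Fix a level $h\le u$. Let $a\le b$ be the fractional parts of $u/h$ and $v/h$ in increasing order, and let $M=\lfloor u/h\rfloor+\lfloor v/h\rfloor-1\ge1$. At $y=h(1+\tau)$,
\[
N_u+N_v+1=M+\one[\tau<a]+\one[\tau<b],\qquad N_p=M+\lceil a+b-\tau\rceil .
\]
Hence
\[
e(y)=\begin{cases}\delta(M+1,y),&\max(0,a+b-1)\le\tau<a,\\ -\delta(M,y),&b\le\tau<\min(1,a+b),\\ 0,&\text{otherwise}.\end{cases}
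\]
Both ranges have length $\min(a,1-b)$, and the first lies to the left of the second. By \eqref{eq:delta}, the level contributes at most $0$ to the integral.

\emph{Step 4: the range $H\le y<p$.} Here the level exceeds $u$, so $N_u=0$ and $N_p\in\{N_v,N_v+1\}$. Also $N_p\ge1$. If $N_p=N_v+1$, then $e=0$. Otherwise $e=\delta(N_p,y)\le\frac14$. Thus $e\le\frac14(1-N_p+N_v)$.

For every $z\ge H/2$, \eqref{eq:N} gives
\[
\int_H^\infty N_z\,d\varphi=\sum_{h=H,2H,4H,\dots}\max\Bigl(\frac zh-1,0\Bigr)=\varphi(H)-2+\frac{2z}H-\varphi(z).
\]
The second equality holds because both sides are continuous in $z$, vanish on $[H/2,H]$, and have slope $2/H-1/h$ on each level $h\ge H$. Apply it with $z=p$ and $z=v$, and use $\varphi(u)=\varphi(H)-2+2u/H$:
\[
\int_H^p(1-N_p+N_v)\,d\varphi=\varphi(p)-\varphi(H)-\Bigl(\frac{2u}H-\varphi(p)+\varphi(v)\Bigr)=2\Delta .
\]
So this range contributes at most $\Delta/2$, and \eqref{eq:drift} is at most $0$.

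\emph{Step 5: equality.} Among the gaps that contain a splitting query, take one of largest measure $p$. If $\rho=0$, then $\iota=0$. If $\rho\ge1$, this is a largest gap overall, so $T(y)=0$ for $y\ge p$. Either way the last term of \eqref{eq:drift} vanishes.

With $t=\lambda(p)$, use the greedy cut of \cite{daga}, namely $u=\max(2^{t-1},p-2^t)$ and $v=p-u$. Then $H=2^t$ and $2^{t-1}\le u\le v\le2^t$. Since $\varphi$ is affine on $[2^{t-1},2^t]$ and $\varphi(p)=\varphi(p/2)+1$, we have $\Delta=0$. One of $u,v$ is a multiple of $2^{t-1}$, so $a=0$ on every level in Step~3. In Step~4, $N_v=0$ and $N_p=1$. Thus $e=0$ on $[1,p)$, and \eqref{eq:drift} equals $0$.
\end{proof}

When $\rho=1$ and all gaps have type $B$, Step~5 shows that greedy play is optimal from every position. This is the full form of the conjecture in \cite{daga}.

\subsection{Proof of Theorem~\ref{thm:rand}}

Let $\epsilon=k\bmod2$. The initial state has $\rho=\lfloor k/2\rfloor$ and one gap of measure $x$, whose type $\sigma$ is $A$ exactly when $\epsilon=1$. For integers $n\ge1$ put $\psi(n)=\Ex\min(\rho,Y^\sigma_{n-1})$. Extend $\psi$ linearly between integers and by $0$ on $[0,1]$. By \eqref{eq:N}, level $h$ contributes $\psi(x/h)$ to the integral in Proposition~\ref{prop:W}. So $\RL(F_k(x))$ equals
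\[
W(x)=\frac\epsilon2\varphi(x)+\sum_{i\ge0}\psi(x/2^i).
\]
As a function of real $x\ge1$, $W$ is affine between consecutive integers, and $W(1)=0$. For an integer $x\ge2$,
\[
W(x)=\frac\epsilon2+\psi(x)+W(x/2)=\frac12\Ex\min\bigl(k,\,2Y^\sigma_{x-1}+\epsilon\bigr)+\frac{W(\lfloor x/2\rfloor)+W(\lceil x/2\rceil)}2 .
\]
The variable $2Y^\sigma_{x-1}+\epsilon$ counts the switches of a random labelling of the $x-1$ interior points. It takes each value $i\equiv k\pmod2$ with probability $2^{1-x}\binom xi$. Hence $W$ satisfies \eqref{eq:E}, and $W(x)=E_k(x)$.

The formula for $U_j(m)=F_{2j}(m+1)$ is a special case. Lemma~\ref{lem:ends} and Fact~\ref{fact:rec} give $\RL(C_{n,k})=\frac12(1+2E_k(n))$.\hfill$\square$

\section{Verification}\label{sec:checks}

The proofs have not been machine-checked. Their only numerical input is Table~\ref{tab:roots} and the displayed inequalities of Section~\ref{sec:solve}, all of which are direct substitutions. Recurrence \eqref{eq:E} gives the following values.
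\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|c|c|c|c|c|c|c|c|c|}
\hline
x&1&2&3&4&5&6&7&8\\ \hline
E_2(x)&0&\frac12&1&\frac{11}8&\frac{27}{16}&\frac{63}{32}&\frac{139}{64}&\frac{303}{128}\\ \hline
E_3(x)&0&\frac12&1&\frac32&\frac{31}{16}&\frac{37}{16}&\frac{169}{64}&\frac{47}{16}\\ \hline
E_4(x)&0&\frac12&1&\frac32&2&\frac{79}{32}&\frac{185}{64}&\frac{209}{64}\\ \hline
\end{array}
\]
The row $E_2$ agrees with the exhaustive computation in \cite{daga}. For an independent check, $F_k(k+2)$ contains all labellings of $k+1$ points but one, so its randomised dimension is $\frac12(k+1-2^{-k})$. This matches $E_2(4)$, $E_3(5)$ and $E_4(6)$.

\section{Conclusion}\label{sec:conclusion}

In two or more dimensions, once a positive example is known, the adversary can split the remaining boxes almost perfectly in half again and again. The optimal mistake bound is then decided by the first two examples, through the constant $\kappa_D$. On the line, both the deterministic and the randomised optimum are now known for every size and every switch budget, with fixed or free ends.

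\subsection{Limitations and open problems}

Theorem~\ref{thm:box} does not give the exact value at every size. When $m$ is large in terms of $D$, it leaves two candidates on a set of sizes of density zero, and for small $m$ it says less. The error term cannot simply be removed. For $m=2$ every point lies in $2^D$ boxes, so the dimension is at most $D+1$, while $\beta>1.16D$. We have not optimised the constant $C$ or the exponent $1/6$.
\begin{enumerate}[label=(\arabic*)]
\item For fixed $D$, does the formula of Corollary~\ref{cor:box}(a) fail for only finitely many $m$?
\item For fixed $m$, determine the growth rate of $\Ldim(\Bx_m^D)$ as $D\to\infty$.
\item Determine $\RL(\Bx_m^D)$ for $D\ge2$.
\end{enumerate}

\end{document}
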